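# The Optimal Gap to the Global Solution in $\ell^0$ Sparse Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a polynomial-time algorithm can get to a global minimizer $z^*$ of the $\ell^0$ sparse approximation problem, in terms of the smallest singular value of the dictionary. Yang et al. (2017) bounded this distance for proximal gradient descent (PGD) when the atoms used by the output and by $z^*$ are linearly independent. Their bound depends on the support errors that PGD happens to make. Under the same assumption, we give a tuning-free restarted method whose squared distance to $z^*$ is bounded by an explicit function $G$ of that singular value and the magnitudes in $z^*$. When a lower bound $\mu$ on the squared singular value is known, PGD with firm thresholding attains $C(\mu)G_\mu(z^*)$ for an explicit $C(\mu)\le2$, and no smaller constant is possible unless P = NP. If the magnitudes are revealed in advance, the constant becomes 1. This is optimal for every profile of magnitudes unless NP = RP.

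## 1 Introduction

This paper concerns the $\ell^0$ sparse approximation problem
$$\min_{z\in\mathbb R^n}L(z)=Q(z)+\lambda\|z\|_0,\qquad Q(z)=\|x-Dz\|_2^2,\tag{1}$$
where $x\in\mathbb R^d$ is a signal and $D\in\mathbb R^{d\times n}$ is a dictionary whose atoms have norm at most 1. Sparse approximation is NP-hard (Natarajan, 1995), so we ask how far an efficiently computed $\hat z$ must be from a global minimizer $z^*$.

Let $\hat S$ and $S^*$ be the two supports, and let $\kappa_0=\sigma_{\min}(D_{\hat S\cup S^*})$. For the limit $\hat z$ of PGD with hard thresholding, the main theorem of Yang et al. (2017) states that $\kappa_0>0$ implies
$$\|\hat z-z^*\|_2\le\frac{\Big(\sum_{j\in\hat S\setminus S^*}\big(\frac\lambda b-\kappa|\hat z_j-b|\big)_+^2+|S^*\setminus\hat S|\big(\frac\lambda b-\kappa b\big)_+^2\Big)^{1/2}}{2\kappa_0^2-\kappa}.\tag{2}$$
Here $0<\kappa<\kappa_0^2$, and $b$ must be smaller than, among other quantities, every nonzero magnitude in $\hat z$ and $z^*$. The assumption is much weaker than the Restricted Isometry Property (RIP). However, nothing in (2) limits the number of support errors. Yang and Yu (2019) later improved the convergence rate of this method.

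The closest other upper bounds come from concave regularization (C.-H. Zhang, 2010; Zhang and Zhang, 2012; Loh and Wainwright, 2015; Feng and Zhang, 2019). The sharpest of them charge only for the weak coefficients of the target. Olsson et al. (2017) and Carlsson et al. (2018) give conditions under which a sparse stationary point of a relaxation is unique or solves (1). A magnitude threshold of the form $\sqrt\lambda/\kappa_0^2$ already appears in their conditions. The known lower bounds concern prediction error or output sparsity (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). To our knowledge, the best achievable distance to $z^*$ has not been identified before.

We identify it through a *gap function* $G_\mu(z^*)$. Theorem 1 replaces (2) by $\|\hat z-z^*\|_2^2\le G_{\kappa_0^2/16}(z^*)$, under the same assumption, for a critical point found without knowing $\kappa_0$. This bound involves neither $b$ nor the support errors, and it can be smaller than (2) by a factor of order $1/\kappa_0$. Theorem 2 gives sharp constants when a lower bound on $\kappa_0$ is known. Theorems 3 and 4 show that polynomial-time algorithms can improve neither these constants nor the function $G_\mu$.

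### Notations

We write $t_+=\max\{t,0\}$ and $\|\cdot\|=\|\cdot\|_2$. The restrictions of a vector and of the dictionary to an index set $K$ are $u_K$ and $D_K$. We set $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$, and $\kappa_0=1$ if both supports are empty. Throughout,
$$p(t)=1-(1-|t|)_+^2\le\min\{1,2|t|\}.$$
Statements about running time assume that $D$, $x$, $\sqrt\lambda$ and any algorithm parameters are rational.

## 2 Restarted Proximal Gradient Descent for $\ell^0$ Sparse Approximation

Plain PGD from an arbitrary start admits no bound of the kind we seek. With the step size of Yang et al. (2017) its support never grows, so from $z^{(0)}=0$ it returns 0 even when $D=I$. In this section we choose the critical point by restarts and then bound its gap.

### 2.1 Algorithm

We use a known rounding property of $p$ (Soubies et al., 2015; see also Carlsson et al., 2018).

**Lemma 1** (*Rounding*). For any $\nu>0$ and $v\in\mathbb R^n$, one pass over the coordinates produces $v'$ with $Q(v')+\nu\|v'\|_0\le Q(v)+\nu\sum_jp(v_j/\sqrt\nu)$. Hence
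$$L(z^*)\le Q(v)+\lambda\sum_jp(v_j/\sqrt\lambda)\quad\text{for all }v.\tag{3}$$
Let $g^*=D^\top(x-Dz^*)$. Then $\|g^*\|_\infty\le\sqrt\lambda$, and every $j\in S^*$ has $g_j^*=0$ and $|z_j^*|\ge\sqrt\lambda$.

Each restart removes the $\ell^1$ penalty from the currently large coordinates, as in multi-stage convex relaxation (T. Zhang, 2010) and iterative support detection (Wang and Yin, 2010). We try every cutoff, round the results, and compare them using the heavier objective $L_4(z)=Q(z)+4\lambda\|z\|_0$.

**Algorithm 1** (*Restarted PGD*). Start from a minimizer $z$ of $Q$, and repeat the following round.

1. For each of the at most $n+1$ sets $K=\{j:|z_j|>t\}$ with $t\ge0$, minimize $Q(v)+4\sqrt\lambda\|v_{K^c}\|_1$ to additive accuracy $\lambda/2$.
2. Round each result by Lemma 1 with $\nu=4\lambda$, and refit it by least squares on its support.
3. If the best candidate lowers $L_4$ by at least $\lambda/2$, make it the new $z$. Otherwise output $\hat z=z$.

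Step 1 can be carried out by PGD with soft thresholding. It is also a convex quadratic program, and so is solvable in polynomial time (Kozlov et al., 1980). Initially $L_4\le\min Q+4\lambda n$, so there are at most $8n+1$ rounds.

### 2.2 Theoretical Analysis

**Definition 1** (*Gap function*). For $\mu>0$,
$$G_\mu(u)=\frac{\sqrt\lambda}{\mu}\max\Big\{\sum_jw_j|u_j|\ :\ 0\le w_j\le1,\ \ \mu\sum_jw_ju_j^2\le\sqrt\lambda\sum_jw_j|u_j|\Big\}.\tag{4}$$

In words, we collect the entries of $u$ from the smallest upward while their size-biased mean stays at most $\sqrt\lambda/\mu$. Only the $\ell^1$ mass collected is charged.

**Lemma 2** (*Properties of the gap function*). Let $\Phi_\gamma(u)=\sum_j|u_j|(\sqrt\lambda-\gamma|u_j|)_+$. Then $\Phi_\gamma$ is $\sqrt\lambda$-Lipschitz for the $\ell^1$ norm, and
$$G_\mu(u)=\min_{0\le\gamma<\mu}\frac{\Phi_\gamma(u)}{\mu-\gamma}.\tag{5}$$
In particular, $G_\mu(u)=0$ if all nonzero magnitudes exceed $\sqrt\lambda/\mu$. With $U=\{j:0<|u_j|<2\sqrt\lambda/\mu\}$ and any $0\le\gamma<\mu$,
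$$G_\mu(u)\le\min\bigg\{\frac{\lambda|U|}{\mu^2},\ \ \frac{2\sqrt\lambda\|u_U\|_1}{\mu},\ \ \frac{\sum_{j:u_j\ne0}(\sqrt\lambda-\gamma|u_j|)_+^2}{(\mu-\gamma)^2}\bigg\}.\tag{6}$$

**Theorem 1** (*The restarted solution is close to every global minimizer*). Let $\hat z$ be the output of Algorithm 1 and let $z^*$ be any global minimizer of (1). Then $|\hat S\setminus S^*|\le4\|z^*\|_1/\sqrt\lambda$. If $\kappa_0=\sigma_{\min}(D_{\hat S\cup S^*})>0$, then
$$\|\hat z-z^*\|^2+\frac{4\lambda}{\kappa_0^2}\,|\hat S\setminus S^*|\ \le\ G_{\kappa_0^2/16}(z^*).\tag{7}$$

### Assumptions and Comparison with Earlier Bounds

Like (2), Theorem 1 requires only one submatrix to be nonsingular. Its first assertion also gives a condition that does not mention the output. If every set of at most $\|z^*\|_0+4\|z^*\|_1/\sqrt\lambda$ atoms has smallest singular value at least $\kappa_1>0$, then $\|\hat z-z^*\|^2\le G_{\kappa_1^2/16}(z^*)$.

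**Remark 1.** The output minimizes $Q$ on its own support. It is therefore a critical point of $L$ and a fixed point of hard-thresholding PGD for all small step sizes. Algorithm 1 can thus be viewed as an initialization for that method, and the earlier analysis still applies to its output.

**Remark 2.** Suppose $\kappa_0^2\le1/8$. Let $z^*$ have $k\ge1$ magnitudes in $[\sqrt\lambda,2\sqrt\lambda]$, with all other nonzero magnitudes at least $32\sqrt\lambda/\kappa_0^2$. If the $k$ weak entries are missed, the right side of (2) is at least $\sqrt{\lambda k}/(8\kappa_0^2)$, because $b<2\sqrt\lambda$. Theorem 1 and (6) give $8\sqrt{\lambda k}/\kappa_0$.

The last expression in (6) has the usual form of a concave-regularization bound, namely the squared ratio of penalty slope to curvature. The gap function never exceeds it, and in this example is smaller by a factor of order $1/\mu$.

## 3 Optimal Constants by Firm Thresholding

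We now suppose that a lower bound $\mu$ on $\kappa_0^2$ is known, and determine the best possible guarantee exactly.

### 3.1 Algorithm

For $0\le\gamma<1$, consider the objective with the minimax concave penalty of C.-H. Zhang (2010):
$$F_\gamma(z)=Q(z)+2\sum_j\int_0^{|z_j|}(\sqrt\lambda-\gamma t)_+\,dt .$$
The proximal map of this penalty is firm thresholding (Gao and Bruce, 1997).

**Algorithm 2** (*PGD with firm thresholding*). Fix $0<\eta<1/\max\{1,\sigma_{\max}^2(D)\}$ and iterate
$$\tilde z=z+\eta D^\top(x-Dz),\qquad z_j^+=\operatorname{sgn}(\tilde z_j)\min\Big\{|\tilde z_j|,\ \frac{(|\tilde z_j|-\eta\sqrt\lambda)_+}{1-\eta\gamma}\Big\}.$$

With $g=D^\top(x-D\hat z)$, the fixed points $\hat z$ are characterized by
$$g_j=\operatorname{sgn}(\hat z_j)(\sqrt\lambda-\gamma|\hat z_j|)_+\ \ (j\in\hat S),\qquad|g_j|\le\sqrt\lambda\ \ (j\notin\hat S).\tag{8}$$
The update is continuous and lowers $F_\gamma$ by at least $(1/\eta-\sigma_{\max}^2(D))\|z^+-z\|^2$. Hence every accumulation point is a fixed point. If $\gamma\le\sigma_{\min}^2(D)$, minimizing $F_\gamma$ is a convex quadratic program, so a fixed point can be computed exactly in polynomial time.

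### 3.2 Theoretical Analysis

Define
$$C(\mu)=\begin{cases}\big(1-\sqrt{\mu(1-\mu)}\big)^{-1},&0<\mu\le1/2,\\[2pt] 2,&1/2\le\mu<1.\end{cases}$$
Thus $1<C(\mu)\le2$, and $C(\mu)\to1$ as $\mu\to0$.

**Theorem 2** (*Gap of firm thresholding*). Let $\hat z$ satisfy (8), and let $z^*$ be any global minimizer. Suppose $\sigma_{\min}^2(D_{\hat S\cup S^*})\ge\mu$ with $0<\mu<1$.

(a) If $\gamma<\mu$, then $\|\hat z-z^*\|^2\le\Phi_\gamma(z^*)/(\mu-\gamma)$.

(b) If $\gamma=\mu$, then $\|\hat z-z^*\|^2\le C(\mu)\,G_\mu(z^*)$.

Part (a) extends the standard slow-rate argument for the Lasso, which is the case $\gamma=0$. By (5) it yields $G_\mu(z^*)$, but only if $\gamma$ is tuned to the unknown magnitudes. Part (b) needs no such tuning. At $\gamma=\mu$ the usual curvature argument gives no bound, and the proof uses the global inequality (3) instead.

### 3.3 Analysis of the Constant

Call an instance *$\mu$-admissible* if $\lambda=1$, the data are rational, all atoms have norm at most 1, and $\sigma_{\min}^2(D)\ge\mu$. The choice $\lambda=1$ only fixes the scale. On these instances Theorem 2 is a polynomial-time guarantee.

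**Theorem 3** (*The constant is optimal*). Fix a rational $\mu\in(0,1)$ and $C'<C(\mu)$. Unless P = NP, no polynomial-time algorithm returns, on every $\mu$-admissible instance, a vector $\hat z$ such that $\|\hat z-z^*\|^2\le C'G_\mu(z^*)$ for some global minimizer $z^*$.

### 3.4 Analysis of the Gap Function

Theorem 3 leaves open whether another function of the magnitudes could be much smaller than $G_\mu$ on most inputs. The next theorem rules this out, even when the magnitudes are revealed to the algorithm.

**Definition 2** (*Profile*). Let $u$ be a vector with rational entries that are at least 1. A $\mu$-admissible instance has *profile $u$*, with multiplicity $N$ and tolerance $\delta$, if the following holds. Every global minimizer is within $\ell^1$ distance $\delta N$ of a vector whose nonzero entries are $N$ copies of the entries of $u$, together with any number of entries larger than $1/\delta$.

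**Theorem 4** (*The gap function is exact for every profile*). Fix a rational $\mu\in(0,1)$, a number $\varepsilon\in(0,1)$, and a profile $u$ with an entry below $1/\mu$. Consider instances with profile $u$ and tolerance $\delta$, with $N$ given.

(a) If $\delta$ is small enough, then $G_\mu(z^*)\le(1+\varepsilon)NG_\mu(u)$. Moreover, for some $\gamma$ depending only on $u,\mu,\varepsilon$, the minimizer $\hat z$ of $F_\gamma$ satisfies $\|\hat z-z^*\|^2\le(1+\varepsilon)NG_\mu(u)$ for every global minimizer $z^*$.

(b) Fix any $\delta>0$. Unless NP = RP, no randomized polynomial-time algorithm returns, with probability at least $2/3$, a vector $\hat z$ with $\|\hat z-z^*\|^2\le(1-\varepsilon)NG_\mu(u)$ for some global minimizer $z^*$.

**Remark 3.** For a profile with a single magnitude $a$, the transition is abrupt. If $a>1/\mu$, Theorem 2(a) with $\gamma=1/a$ gives squared error $O(\delta N)$ for small $\delta$. If $a<1/\mu$, the optimal squared error is asymptotically $Na/\mu$, which exceeds the total energy $Na^2$ of these entries.

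## 4 Conclusions

Under the nonsingularity assumption of Yang et al. (2017), a tuning-free method finds a critical point whose gap is controlled by $\kappa_0$ and the small entries of $z^*$. When $\sigma_{\min}^2(D)\ge\mu$ is known, the optimal squared gap is $C(\mu)G_\mu(z^*)$ without knowledge of the magnitudes and $G_\mu(z^*)$ with it. We do not claim that the number 16 in Theorem 1 is optimal. Our hard dictionaries have large $\sigma_{\max}$, so better bounds may hold under two-sided conditions such as RIP.

## 5 Proofs

Dividing $x$ and $z$ by $\sqrt\lambda$, we assume $\lambda=1$. We write $\Delta=\hat z-z^*$ and $q=\|D\Delta\|^2$. Other auxiliary symbols are local to their subsections, except those introduced for Lemma 3.

### 5.1 Proof of Lemma 1

Since the atoms have norm at most 1, the function $Q(v)+\nu\sum_jp(v_j/\sqrt\nu)$ is concave in $v_j$ on each of $[-\sqrt\nu,0]$ and $[0,\sqrt\nu]$. In turn, move each coordinate lying inside one of these intervals to the better endpoint. The function does not increase, and its final value is $Q(v')+\nu\|v'\|_0$. This also proves (3).

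Taking $v=z^*$ in (3) gives $|z_j^*|\ge1$ on $S^*$. Perturbing one coordinate by $t\to0$ gives $g_j^*=0$ on $S^*$ and $|g_j^*|\le1$ elsewhere. ∎

### 5.2 Proof of Lemma 2

The derivative of $t(1-\gamma t)_+$ on $t>0$ lies in $[-1,1]$, which gives the Lipschitz claim. By linear programming duality, the maximum in (4) equals
$$\min_{\theta\ge0}\sum_j|u_j|(1+\theta-\theta\mu|u_j|)_+ .$$
Substituting $\gamma=\mu\theta/(1+\theta)$ gives (5). The choice $\gamma=\mu/2$ gives the first two bounds in (6).

For the third, let $w$ be optimal in (4) and put $G=G_\mu(u)$. Then $\sum w_j|u_j|=\mu G$ and $\sum w_ju_j^2\le G$. By Cauchy–Schwarz,
$$(\mu-\gamma)G\le\sum_jw_j|u_j|(1-\gamma|u_j|)\le\sqrt G\Big(\sum_{u_j\ne0}(1-\gamma|u_j|)_+^2\Big)^{1/2}.\qquad∎$$

### 5.3 Proof of Theorem 1

Put $m=|\hat S\setminus S^*|$ and $h=\langle g^*,\Delta\rangle$, so that $Q(\hat z)-Q(z^*)=q-2h$. Let $K\subseteq\hat S$ be any set tried in the last round.

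Since $4p(t/2)\le\min\{4,4|t|\}$, the candidate for $K$ has $L_4$ value at most $Q(z^*)+4\|z^*_{K^c}\|_1+4|K|+\frac12$. The stopping rule and $|\hat S|-|K|\ge m-|K\setminus S^*|$ then give
$$q-2h+4m\le4|K\setminus S^*|+4\|z^*_{K^c}\|_1+1.\tag{9}$$
We claim that
$$q+2m\le8|K\setminus S^*|+8\|z^*_{K^c}\|_1.\tag{10}$$
There are three cases.

- If $m\ge1$, apply (3) at $v=z^*+\Delta/2$ to get $h\le q/4+m$. Substituting in (9) and using $1\le m$ gives (10).
- If $m=0$ and $S^*\not\subseteq K$, then $h=0$ and $\|z^*_{K^c}\|_1\ge1$ by Lemma 1. Again (9) gives (10).
- If $m=0$ and $S^*\subseteq K$, then $\hat S=S^*$. Both vectors minimize $Q$ on this support, so $q=0$.

Taking $K=\emptyset$ in (10) gives $m\le4\|z^*\|_1$.

Now let $\mu=\kappa_0^2\in(0,1]$ and $K=\{j:|\hat z_j|>4/\kappa_0\}$. Since $q\ge\mu\|\Delta\|^2$,
$$16|K\setminus S^*|\le\mu\|\Delta_K\|^2\le q-\mu\|\Delta_{K^c}\|^2 .$$
So (10) yields
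$$q+\mu\|\Delta_{K^c}\|^2+4m\le16\|z^*_{K^c}\|_1.\tag{11}$$
In particular $\mu\|\Delta_{K^c}\|^2\le8\|z^*_{K^c}\|_1$. For $j\notin K$ we have $(z_j^*)^2\le\Delta_j^2+8|z_j^*|/\kappa_0$, and therefore
$$\mu\|z^*_{K^c}\|^2\le(8+8\kappa_0)\|z^*_{K^c}\|_1\le16\|z^*_{K^c}\|_1 .$$
The indicator of $K^c$ is thus feasible in (4) with parameter $\mu/16$. Hence $16\|z^*_{K^c}\|_1\le\mu G_{\mu/16}(z^*)$, and dividing (11) by $\mu$ proves (7). ∎

### 5.4 Proof of Theorem 2

After changing signs of atoms, assume $a_j:=z_j^*\ge0$ for all $j$. For $j\in S^*$ put $b_j=(a_j-\hat z_j)g_j$.

If $b_j>0$, then (8) forces $0\le\hat z_j<a_j$ and $0<g_j\le1-\gamma\hat z_j$. In this case put $d_j=a_j-\hat z_j$, so that
$$b_j\le d_j(1-\gamma\hat z_j)=\gamma\Delta_j^2+d_j(1-\gamma a_j).$$
Put $d_j=0$ for all other indices. For $j\notin S^*$, Lemma 1 and (8) give $\Delta_j(g_j^*-g_j)\le\gamma\Delta_j^2$. Since $q=\langle\Delta,g^*-g\rangle$, summation gives
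$$(\mu-\gamma)\|\Delta\|^2\le q-\gamma\|\Delta\|^2\le\sum_jd_j(1-\gamma a_j).\tag{12}$$
As $0\le d_j\le a_j$, this proves (a).

Now let $\gamma=\mu$. Then (12) says that the weights $w_j=d_j/a_j$ on $S^*$ are feasible in (4). Hence
$$\sum_jd_j\le\mu G_\mu(z^*).\tag{13}$$
Choose $s\in[0,1-\mu]$, and put $t=1-s$, $\omega=\sqrt{\mu^2+s^2}$ and $\theta=\omega-s$. Apply (3) at $z^*+t\Delta$ and use $\langle g^*,\Delta\rangle=q+\langle g,\Delta\rangle$. The result is
$$(1-s^2)q\le\sum_jT_j,\qquad T_j=p(a_j+t\Delta_j)-\mathbf 1_{j\in S^*}-2tg_j\Delta_j .$$
We show that $T_j\le\mu^2\Delta_j^2+2(1-\omega)d_j$ for every $j$. We use the inequality $y_+^2\ge2cy-c^2$, valid for $c\ge0$.

- If $j\notin S^*$, take $c=(1-\mu|\hat z_j|)_+$. Then $T_j=1-(1-t|\hat z_j|)_+^2-2tc|\hat z_j|\le(1-c)^2\le\mu^2\Delta_j^2$.
- If $j\in S^*$ and $b_j\le0$, then $T_j\le2tb_j\le0$.
- If $j\in S^*$ and $b_j>0$, then $a_j+t\Delta_j=\hat z_j+sd_j$. Taking $c=\theta d_j$ gives
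$$\begin{aligned}T_j&\le2td_j(1-\mu\hat z_j)-(1-\hat z_j-sd_j)_+^2\\&\le2(t-\theta)d_j+2(\theta-t\mu)d_j\hat z_j+(\theta^2+2\theta s)d_j^2.\end{aligned}$$
Here $t-\theta=1-\omega$ and $\theta^2+2\theta s=\mu^2$. Also $\theta=\mu^2/(\omega+s)\le t\mu$, because $t(\omega+s)\ge(1-s)(\mu+s)\ge\mu$.

Summing, and using $\mu^2\|\Delta\|^2\le\mu q$, we obtain
$$(1-s^2-\mu)\,q\le2(1-\omega)\sum_jd_j .$$
If $\mu\ge1/2$, take $s=0$, which gives $q\le2\sum d_j$.

If $\mu<1/2$, take $\omega=1-\sqrt{\mu(1-\mu)}\in[\mu,1-\mu]$ and $s=\sqrt{\omega^2-\mu^2}\le1-\mu$. Then $1-s^2-\mu=2\omega(1-\omega)$, so $q\le\omega^{-1}\sum d_j$.

In both cases $q\le C(\mu)\sum d_j$, and (13) proves (b). ∎

### 5.5 Proof of Theorem 3

Both lower bounds use the next lemma. It turns a problem with penalty $p$ and linear constraints into an admissible instance. The formula for $p$ in its proof is the perspective representation (see Dong et al., 2015).

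Let $\rho(v)=\|v\|_1+\|v\|^2$, so that $\rho(v+v')\le2\rho(v)+2\rho(v')$. Call $y$ *rounded* if all its nonzero entries have magnitude at least 1. Let $y^{[B]}$ be $y$ with every entry repeated $B$ times.

**Lemma 3** (*Realization*). Fix a rational $\mu\in(0,1)$. Let $V\subseteq\mathbb R^n$ be a nonempty rational affine subspace, let $o\in\mathbb Q^n$, and put
$$J(y)=\mu\|y-o\|^2+\sum_ip(y_i).$$
Given $\delta_0\in(0,1)$, one can construct an integer $B$ and a $\mu$-admissible instance with $nB$ atoms, in time polynomial in the input size and $1/\delta_0$, with the following property. For each global minimizer $z^*$ there is $y\in V$ such that every rounded $y^\circ\in V$ satisfies
$$J(y)\le J(y^\circ)+\delta_0,\qquad\rho(z^*-y^{\circ[B]})\le B\big(18\rho(y-y^\circ)+\delta_0\big).$$

*Proof.* Projecting $o$ onto $V$ changes $J$ on $V$ by a constant, so assume $o\in V$. Take an integer $\Gamma\ge\max\{(60n/\delta_0)^2,1/(1-\mu)\}$, and put $\zeta=1/\Gamma$ and $B=\Gamma^2$.

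Split $z$ into $n$ blocks of length $B$. Let $\bar z_i$, $v_i$ and $f_i$ be the mean, the variance and the fraction of nonzero entries of block $i$. Define
$$Q(z)=B\Big[\mu\|\bar z-o\|^2+(1-\zeta)\sum_iv_i+\Gamma\operatorname{dist}(\bar z,V)^2\Big].$$
Its quadratic part dominates $\mu\|z\|^2$ and has diagonal entries at most $1-\zeta+\Gamma/B=1$. It is a positive rational combination of squares of rational affine forms. Each weight $a/b=ab/b^2$ is a short sum of rational squares, by the binary expansion of $ab$. Hence $Q(z)=\|x-Dz\|^2$ for an admissible instance of polynomial size.

By Cauchy–Schwarz,
$$v_i+f_i\ge\inf_{0<f\le1}\{\bar z_i^2(1/f-1)+f\}=p(\bar z_i).$$
Now take $z=z^*$. Let $y$ be the projection of $\bar z$ onto $V$, and let $e=\|\bar z-y\|$. Since $p$ is 2-Lipschitz and at most 1,
$$L(z^*)/B\ge J(y)-\zeta n-2\sqrt n\,e+\Gamma e^2\ge J(y)-2\zeta n .$$
The first claim follows because $L(y^{\circ[B]})=BJ(y^\circ)$. Also $L(o^{[B]})\le Bn$, so $e^2\le\zeta n$.

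The nonzero entries in a block of $z^*$ are equal, since otherwise averaging them lowers $L$. Consider a block with $0<f_i<1$ and common value $t$. Spreading its sum over one more coordinate cannot lower $L$, so
$$(1-\zeta)\bar z_i^2\le f_i(f_i+1/B).$$
As $\bar z_i=f_it$ and $f_i\ge1/B$, this gives $|t|\le2$ and $1-f_i\le1-|\bar z_i|+3\zeta$. The variance $t^2f_i(1-f_i)$ and the mean absolute deviation $2|t|f_i(1-f_i)$ are therefore both at most
$$\min\{2|\bar z_i|,\,4(1-f_i)\}\le4|\bar z_i-y_i^\circ|+12\zeta,$$
where we used that $y^\circ$ is rounded. Both vanish when $f_i\in\{0,1\}$. Consequently
$$\rho(z^*-y^{\circ[B]})/B\le9\rho(\bar z-y^\circ)+24\zeta n\le18\rho(y-y^\circ)+60n\sqrt\zeta.\qquad∎$$

**Lemma 4** (*Two tied states*). Let $\mu\in(0,1)$ be rational and $1\le C'<C(\mu)$. There are rationals $m,c\in(0,1]$, $a\ge1$, $b>1/\mu$ and $\beta>0$ such that $A=\mu(a^2+mb^2+\beta^2)$ exceeds $C'a$ and, for all real $s$,
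$$\varphi(s):=As(s-1)+p(as)-s+m\big[p(b(1-s))-(1-s)\big]\ge c\operatorname{dist}(s,\{0,1\}).$$
Moreover $\varphi(s)\ge s^2+|s|$ for $s<0$.

*Proof.* First take $b=1/\mu$ and treat $A$ as a free parameter. We find $A\ge\mu(a^2+mb^2)$ with $A>C'a$ such that $\varphi(s)\ge c's(1-s)$ on $[0,1]$ for some $c'>0$.

Suppose $\mu<1/2$. Choose a rational $r\in(\mu,\sqrt{\mu(1-\mu)})$ with $a:=1/(1-r)>C'$, and let $m=(a-1)^2=r^2a^2\le1$. Then $\mu(a^2+mb^2)<a^2$. For $A=a^2$ and $s\in[0,1]$, expansion gives
$$\varphi(s)=m\Big[\big(1-\tfrac{1-s}{r}\big)_+^2-\big(1-b(1-s)\big)_+^2\Big]\ge0 .$$
So any $A$ slightly below $a^2$ works.

Suppose $\mu\ge1/2$, so that $b\le2$. Choose a rational $m\in(\mu,1)$ with $1+m>C'$. Let $a=mb$ and $A=\mu(a^2+mb^2)=a(1+m)$. Then $1-1/b\le1/a$, and
$$\frac{\varphi(s)}{s}=(1-m)(a-1)+a(1+m-mb)s\ge(1-m)(a-1)\quad\text{on }(0,1-1/b],$$
$$\frac{\varphi(s)}{1-s}=(1-m)(a+1)+a(1+m-b)(1-s)\ge1-m\quad\text{on }[1/a,1).$$
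Between these intervals $\varphi''=2(A-a^2-mb^2)<0$, so $\varphi$ is positive there too.

In either case, increasing $b$ does not decrease $\varphi$, while increasing $A$ by $\iota$ subtracts $\iota s(1-s)$. We can thus increase both slightly to obtain $b>1/\mu$ and the required form of $A$ with rational $\beta>0$.

Finally, $A\ge1$ and $m\le1$ give $\varphi(s)\ge s^2+|s|$ for $s<0$, and $\varphi(s)\ge m(s-1)$ for $s>1$. ∎

*Proof of Theorem 3.* We may assume $C'\ge1$. Take the parameters of Lemma 4 and write $m=m_0/m_1$ with positive integers. Choose $\gamma\in(0,\mu)$ such that
$$C'a/(\mu-\gamma)<A/\mu,\tag{14}$$
and an integer $\Lambda\ge\max\{1/\gamma,b,1+2\beta\}$.

Let $y(s)$ consist of $m_1$ entries $as$, $m_0$ entries $b(1-s)$, and $m_1$ entries $\Lambda+\beta s$. Both $y(0)$ and $y(1)$ are rounded, and $\mu\|y(s)-y(s')\|^2=m_1A(s-s')^2$. Put
$$\tilde\varphi(s)=\varphi(s)+p(\Lambda+\beta s)-1 .$$
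This differs from $\varphi$ only for $s<-2$, and by at most 1. So it vanishes at 0 and 1, and $\tilde\varphi(s)\ge c\operatorname{dist}(s,\{0,1\})$.

We reduce from positive 1-in-3 SAT, which is NP-hard (Schaefer, 1978). Given a formula with $N$ variables, let $V$ consist of the vectors
$$\big(y(\xi_1),\dots,y(\xi_N),\,y(s),\dots,y(s)\big),$$
with $N^2$ copies of $y(s)$, where $\xi_i+\xi_j+\xi_k=s$ for every clause $\{i,j,k\}$. Moving a block of $o$ along the line $y(\cdot)$ produces any desired linear term. We can therefore arrange that, up to a constant,
$$J=m_1\Big[\sum_i\tilde\varphi(\xi_i)+N^2\tilde\varphi(s)-cs/20\Big].$$

Apply Lemma 3 with $\delta_0=c/40$. For a global minimizer $z^*$, let $(\xi,s)$ parametrize the resulting point of $V$, and put
$$E=\sum_i\operatorname{dist}(\xi_i,\{0,1\})+N^2\operatorname{dist}(s,\{0,1\}).$$
Comparison with $(\xi,s)=0$ gives $E\le(1+E)/20+1/40$, so $E<1/10$. The nearest Boolean point $(\xi^\circ,s^\circ)$ therefore satisfies all clause equations exactly. It defines a rounded $y^\circ\in V$ with $\rho(z^*-y^{\circ[B]})=O(B)$.

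If the formula is unsatisfiable, then $s^\circ=0$. If it is satisfiable, comparison with a solution gives $s\ge1/2$, so $s^\circ=1$.

Let $z^0$ be the $B$-fold repetition of the point with $(\xi,s)=0$, and suppose $\|\hat z-z^*\|^2\le C'G_\mu(z^*)$. We use (5) and the Lipschitz property of $\Phi$.

If $s^\circ=0$, then $\|z^*-z^0\|^2$ and $\Phi_{1/b}(z^*)$ are both $O(NB)$. Hence $\|\hat z-z^0\|=O(\sqrt{NB})$.

If $s^\circ=1$, then as $N\to\infty$,
$$\|z^*-z^0\|^2\ge(1-o(1))N^2Bm_1\frac A\mu,\qquad G_\mu(z^*)\le(1+o(1))N^2Bm_1\frac a{\mu-\gamma}.$$
By (14), $\|\hat z-z^0\|=\Omega(N\sqrt B)$.

Thus $\|\hat z-z^0\|$ decides satisfiability for all large $N$. ∎

### 5.6 Proof of Theorem 4

**Part (a).** By (5) and continuity, some rational $\gamma\in(0,\mu)$ has $\Phi_\gamma(u)/(\mu-\gamma)\le(1+\varepsilon/2)G_\mu(u)$. For $\delta\le\gamma$ we have $\Phi_\gamma(z^*)\le N\Phi_\gamma(u)+\delta N$. Since $G_\mu(u)>0$, both claims follow for small $\delta$ from (5) and Theorem 2(a).

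**Part (b).** We use the following theorem of Paradise (2020). It was formulated as Hypothesis 1 by Friggstad et al. (2019), and its randomized reduction is that of Valiant and Vazirani (1986). Let $\operatorname{viol}(\xi)$ be the fraction of clauses violated by an assignment $\xi$.

**Lemma 5** (*Hardness of stable SAT; Paradise, 2020*). There are constants $b_0\in\mathbb N$ and $s_0>0$ with the following property. Consider CNF formulas with at most $b_0$ variables per clause and at most $b_0$ occurrences per variable. Unless NP = RP, no randomized polynomial-time algorithm distinguishes these two cases.

- YES: there is a satisfying assignment $\xi^*$ such that, for every $\xi$, $\operatorname{viol}(\xi)$ is at least $s_0$ times the relative Hamming distance from $\xi$ to $\xi^*$.
- NO: $\operatorname{viol}(\xi)\ge s_0$ for every $\xi$.

In a YES formula every variable occurs in some clause. So for a uniformly random clause $r$,
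$$\Pr_r[\xi|_r\ne\xi^*|_r]\le C_0\operatorname{viol}(\xi),\qquad C_0=b_0^2/s_0.\tag{15}$$

We encode $\xi^*$ by its restrictions to tuples of clauses of many different lengths. Lemma 6 will force every global minimizer to be close to this encoding. Lemma 7 recovers a good assignment from any nontrivial approximation of it.

A *view* of a clause $r$ is a satisfying assignment $\sigma$ of its variables. Let $\Omega$ be the set of pairs $(r,\sigma)$. Let $W$ be the space of functions $f:\Omega\to\mathbb R$ with two properties:

- The sum $M(f)=\sum_\sigma f(r,\sigma)$ is the same for all $r$.
- For each variable $i$, the sum $M_i(f)=\sum_{\sigma:\sigma_i=1}f(r,\sigma)$ is the same for all $r$ containing $i$.

Write elements of $\Omega^\ell$ as $(T,\alpha)$, where $T$ is a tuple of clauses and the *label* $\alpha$ is a tuple of views. Fix an integer $R\ge2$. A *consistent family* is a sequence of symmetric functions $Y_\ell:\Omega^\ell\to\mathbb R$, for $0\le\ell\le R^{R^2}$, such that
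$$Y_0=1,\qquad Y_{\ell+1}(\omega,\cdot)\in W,\qquad M(Y_{\ell+1}(\omega,\cdot))=Y_\ell(\omega)\quad(\omega\in\Omega^\ell).$$
These are Sherali–Adams-type equations without nonnegativity. For fixed $R$ there are polynomially many of them.

In a YES formula, let $*$ denote the view or label given by $\xi^*$, and call the others *false*. Let $v\in W$ be the indicator of the true views. Then $Y_\ell^*=v^{\otimes\ell}$ is a consistent family.

The next proof uses a potential-increment argument in the spirit of Barak et al. (2011).

**Lemma 6** (*False labels are rarely heavy*). For each $\eta>0$ there is $C_2$, independent of $R$ and of the formula, such that the following holds for every YES formula and consistent family $Y$. Choose $k\in\{1,\dots,R^2\}$ and a tuple $T$ of length $\ell=R^k$ uniformly, and put $e=Y_\ell(T,\cdot)-Y_\ell^*(T,\cdot)$. Then
$$\Pr\big[\,|e_\alpha|\ge\eta\text{ for some }\alpha\ne*\,\big]\le\frac{C_2}{R}\big(1+\mathbb E\|e\|_1\big).$$

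*Proof.* Let $\Sigma=2^{b_0}$ and $\tau=\eta/(\Sigma+1)$. Define
$$\psi(t)=\min\{|t|,\tau\},\qquad\chi(t)=\min\{(|t|-\Sigma\tau)_+,\tau\}\le\psi(t).$$
For $f\in W$ put $I(f)=\mathbb E_r\sum_\sigma\psi(f(r,\sigma))-\psi(M(f))$. This is nonnegative because $\psi$ is subadditive. We claim that, with $C_1=1+C_0$,
$$\chi(M(f))\le\mathbb E_r\chi(f(r,*))+C_1I(f).\tag{16}$$

Write $M=M(f)$. We may assume $|M|>\Sigma\tau$. Let $\sigma_r$ maximize $|f(r,\sigma)|$. Then $|f(r,\sigma_r)|>\tau$, so
$$I(f)=\mathbb E_rh_r,\qquad h_r=\sum_{\sigma\ne\sigma_r}\psi(f(r,\sigma)).$$
Set $\xi_i=1$ exactly when $M_i(f)/M>1/2$. If $h_r<\tau$, the views other than $\sigma_r$ have total absolute value $h_r<|M|/2$. In that case $\xi|_r=\sigma_r$, and clause $r$ is satisfied.

Hence $\operatorname{viol}(\xi)\le I(f)/\tau$, and (15) gives $\Pr_r[\xi|_r\ne\xi^*|_r]\le C_0I(f)/\tau$. If $h_r<\tau$ and $\xi|_r=\xi^*|_r$, then $|M-f(r,*)|\le h_r$. Since $\chi$ is 1-Lipschitz with values in $[0,\tau]$, every $r$ satisfies
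$$\chi(M)-\chi(f(r,*))\le h_r+\tau\mathbf 1[\xi|_r\ne\xi^*|_r].$$
Averaging proves (16).

Let $\Psi_i=\mathbb E_T\sum_{\alpha\ne*}\psi(Y_i(T,\alpha))$. Every extension of a false label is false, so
$$\Psi_{i+1}-\Psi_i\ge\mathbb E_T\sum_{\alpha\ne*}I\big(Y_{i+1}((T,\alpha),\cdot)\big)\ge0 .$$
For $i\ge\ell$, let $X_{\ell,i}=\mathbb E_T\sum_\alpha\chi(Y_i(T,\alpha))$, where the sum is over labels that have a false view among the first $\ell$ positions and none later. By (16),
$$X_{\ell,i}\le X_{\ell,i+1}+C_1(\Psi_{i+1}-\Psi_i).$$

Split $R\ell$ positions into $R$ blocks of length $\ell$. The labels that are false in exactly one block form $R$ disjoint classes, which contribute equally by symmetry. Thus $X_{\ell,R\ell}\le\Psi_{R\ell}/R$, and
$$X_{\ell,\ell}\le\Psi_{R\ell}/R+C_1(\Psi_{R\ell}-\Psi_\ell).$$

Sum this over $\ell=R^k$ for $1\le k\le R^2-R$. The differences telescope to at most the value of $\Psi$ at level $k=R^2-R+1$. By monotonicity, that value is at most the average over the last $R$ levels. Therefore
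$$\sum_{k=1}^{R^2-R}X_{R^k,R^k}\le\frac{1+C_1}{R}\sum_{k=1}^{R^2}\Psi_{R^k}.$$
At length $\ell$, the event in the lemma has probability at most $X_{\ell,\ell}/\tau$, and $\Psi_\ell\le\mathbb E_T\|e\|_1$. The last $R$ levels have total probability $1/R$. The lemma follows. ∎

Give functions on $\Omega^\ell$ the inner product $\langle F,F'\rangle=\mathbb E_T\sum_\alpha F(T,\alpha)F'(T,\alpha)$, so that $\|v\|=1$. The next lemma is a simple form of approximate list decoding for direct products (compare Impagliazzo et al., 2010).

**Lemma 7** (*Decoding*). Fix $\ell$ and $\varepsilon'\in(0,1)$. Given a YES formula and a function $F$ with $\|F-v^{\otimes\ell}\|^2\le1-\varepsilon'$, one can find in polynomial time an assignment with $\operatorname{viol}(\xi)\le128b_0^2/(\varepsilon'^2\ell)$.

*Proof.* The hypothesis gives $\|F\|\le2$ and $\langle F,v^{\otimes\ell}\rangle\ge\varepsilon'/2$. Let $F^{(i)}=\mathbb E_TF((T,*),\cdot)$, where $T$ has length $i$. Then
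$$\|F^{(i)}\|^2=\|F^{(i+1)}\|^2+\|F^{(i)}-v\otimes F^{(i+1)}\|^2 .$$
So every $\|F^{(i)}\|$ is at least $\varepsilon'/2$, and the last term is at most $4/\ell$ for some $i<\ell$.

For this $i$, the slices $F((T,*),\cdot)$ have mean $F^{(i)}$ and mean squared norm at most 4. Hence some average $F'$ of $\ell$ slices has $\|F'-F^{(i)}\|^2\le4/\ell$. It follows that
$$\|F'-v\otimes F^{(i+1)}\|^2\le\frac{16}{\ell}\le\frac{64}{\varepsilon'^2\ell}\|F^{(i+1)}\|^2 .$$
Therefore some $\omega\in\Omega^{\ell-i-1}$ with $t=F^{(i+1)}(\omega)\ne0$ satisfies $\|F'(\cdot,\omega)-tv\|^2\le64t^2/(\varepsilon'^2\ell)$.

For each clause, select a view maximizing $|F'(\cdot,\omega)|$. A wrong selection costs at least $t^2/2$ in that clause, so at most a fraction $128/(\varepsilon'^2\ell)$ of the selections are wrong. Give each variable its value in one selected view containing it. Each wrong view spoils at most $b_0^2$ clauses.

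There are polynomially many choices of $i$, of $\ell$ elements of $\Omega^i$, and of $\omega$. Try them all and keep the best assignment. ∎

*The instance.* Write $G=G_\mu(u)$. Since $u$ has an entry below $1/\mu$, the maximum in (4) is approached by rational weights that satisfy the constraint strictly. Replacing $u$ by several copies of itself multiplies $G$ accordingly and only strengthens the promise. We may thus take these weights to be the indicator of a set $P$.

Choose a rational $\beta>0$ so that
$$A_1=\sum_{i\in P}u_i,\qquad A_2=\mu\Big(\sum_{i\in P}u_i^2+\beta^2\Big)$$
satisfy $(1-\varepsilon/4)\mu G<A_2<A_1\le\mu G$. Put $g=A_1-A_2$, so that $0<g\le A_2$. Choose an integer $\Lambda>\max\{1,1/\delta\}$ with $\beta^2/(\Lambda-1)^2\le g/8$. All constants below are independent of $R$ and of the formula.

A *cell* consists of a level $k\in\{1,\dots,R^2\}$ and a tuple of $R^{R^2}$ clauses. Its tuple $T$ is the prefix of length $\ell=R^k$. Let $N_0$ be the number of cells. For arbitrary functions $F=(F_{R^k})_k$, let $y(F)$ have the following coordinates in each cell:

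- $u_iF_\ell(T,\alpha)$, for every $i\in P$ and every label $\alpha$;
- $\Lambda+\beta F_\ell(T,\alpha)$, for every label $\alpha$;
- $u_i$, for every $i\notin P$.

Then
$$\mu\|y(F)-y(F')\|^2=N_0A_2\,\mathbb E_k\|F_{R^k}-F'_{R^k}\|^2.\tag{17}$$
Let $V=\{y(Y):Y\text{ consistent}\}$ and $o=y(0)$. If $V$ is empty, answer NO. Otherwise apply Lemma 3 with $\delta_0=1/R$, and put $N=N_0B$.

*Global minimizers in the YES case.* The vector $y^\circ=y(Y^*)$ is rounded. Its nonzero entries are $N_0$ copies of $u$ together with entries at least $\Lambda$.

Fix a consistent $Y$ and a cell, and let $e=Y_\ell(T,\cdot)-Y_\ell^*(T,\cdot)$. Its entries sum to zero. Put $t=-e_*$ and $S=\sum_{\alpha\ne*}|e_\alpha|$, so that $|t|\le S$ and $\|e\|_1\le2S$. Let $Z$ be the contribution of this cell to $J(y(Y))-J(y^\circ)$.

The quadratic terms contribute $A_2(\|e\|^2-2t)$. Each coordinate $u_i(1-t)$ lowers the penalty by at most $\min\{1,t^2\}$, and $|P|\le A_1$. A coordinate $\Lambda+\beta Y_\ell(T,\alpha)$ lowers the penalty only if $|e_\alpha|\ge(\Lambda-1)/\beta$, and hence by at most $ge_\alpha^2/8$. Thus
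$$Z\ge\Big(A_2-\frac g8\Big)\|e\|^2-2A_2t+\sum_{i\in P}\sum_{\alpha\ne*}p(u_ie_\alpha)-A_1\min\{|t|,t^2\}.\tag{18}$$

Let $\eta=g/(2\sum_{i\in P}u_i^2)$, and suppose that $|e_\alpha|<\eta$ for all false $\alpha$. Since $p(s)\ge2|s|-s^2$, the double sum is at least $(2A_1-g/2)S$. Also
$$A_1\min\{|t|,t^2\}\le(A_2-g/4)\|e\|^2+(5g/4)S .$$
So (18) gives $Z\ge\frac g8\|e\|^2+\frac g4S\ge\frac g8\rho(e)$.

For arbitrary $e$ and any $c'\in(0,1]$, we have $p(u_ie_\alpha)\ge p(e_\alpha)\ge c'(2|e_\alpha|-e_\alpha^2)$. Then (18) gives
$$Z\ge(A_2-g/8-c')\|e\|^2+2c'S-3A_1\|e\| .$$
Take $c'$ small and combine the two cases. There are constants $c,C_3>0$ with
$$Z\ge c\rho(e)-C_3\mathbf 1\big[\,|e_\alpha|\ge\eta\text{ for some }\alpha\ne*\,\big].$$

Let $y(Y)$ be the point that Lemma 3 associates with a global minimizer $z^*$. Averaging over cells and using Lemma 6,
$$\frac1R\ge\mathbb EZ\ge c\,\mathbb E\rho(e)-\frac{C_2C_3}{R}\big(1+\mathbb E\rho(e)\big).$$
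For large $R$ this gives $\mathbb E\rho(e)=O(1/R)$, and hence $\rho(y(Y)-y^\circ)=O(N_0/R)$. By Lemma 3,
$$\rho(z^*-y^{\circ[B]})=O(N/R).\tag{19}$$
So for a large enough constant $R$, the instance has profile $u$ with multiplicity $N$ and tolerance $\delta$.

*Using the algorithm.* Suppose it returns $\hat z$ with $\|\hat z-z^*\|^2\le(1-\varepsilon)NG$. For large $R$, (19) gives
$$\|\hat z-y^{\circ[B]}\|^2\le(1-3\varepsilon/4)NG\le(1-\varepsilon/2)NA_2/\mu .$$
Project $\hat z$ onto the affine space $\{y(F)^{[B]}:F\text{ arbitrary}\}$, which contains $y^{\circ[B]}$. By (17), the resulting $F$ satisfies $\|F_\ell-v^{\otimes\ell}\|^2\le1-\varepsilon/2$ for some $\ell=R^k\ge R$.

Running the procedure of Lemma 7 at every level yields an assignment with
$$\operatorname{viol}(\xi)\le\frac{512b_0^2}{\varepsilon^2R}<s_0,$$
once $R$ is large enough. We answer YES exactly when an assignment with $\operatorname{viol}(\xi)<s_0$ is found within the polynomial time bound. This happens with probability at least $2/3$ on YES formulas, and never on NO formulas. By Lemma 5, NP = RP. ∎
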